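\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathbb{E}^{\mathcal{F}_t}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\rho}}
\newcommand{\hi}{\overline{\rho}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}
\begin{document}

\title{A phase transition at $e$ for linear backward delayed systems via advanced stochastic differential equations and a branching game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar linear backward stochastic systems with a delayed state, bounded random coefficients and a nonnegative delay kernel, together with their adjoint advanced stochastic differential equations (ASDEs). There are three main results. First, for every delay and every finite horizon, the adjoint process is a deflator times the probability that the second player wins a game on a branching tree of Brownian scenarios. This gives the optimal consumption explicitly. Second, if the price-weighted lag $\Lambda$ of the delayed term is at most $e$, the game without horizon has no draws. The ASDE on the half-line then has exactly one positive solution, and the optimal consumption converges as the horizon grows. Third, the constant $e$ cannot be increased. Convergence always holds for deterministic coefficients, but a pension fund with a random interest rate can lose both convergence and uniqueness with $\Lambda$ arbitrarily close to $e$. For pointwise delay, the same constant separates a horizon-free computational cost from a worst-case cost exponential in the horizon, counted in evaluations of the coefficient. When the delay acts only on the martingale integrand, the sharp constant for uniqueness is $\pi/2$.
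\end{abstract}

\section{Introduction}

Consider the scalar controlled backward stochastic differential equation (BSDE) with delay
\begin{equation}\label{bsde}
\left\{\begin{aligned}
dy(t)=&\ \{a(t)y(t)+y_\delta(t)+\langle\lambda(t),z(t)\rangle-c(t)\}dt+z(t)dW(t),\quad t\in[0,T],\\
y(T)=&\ \xi,\qquad y(t)=0,\quad t\in[-\delta,0),
\end{aligned}\right.
\end{equation}
where $c$ is the control and
$$y_\delta(t)=\int_{(0,\delta]}\phi(t,t-u)y(t-u)\mu(du),\qquad \phi\ge0 .$$
Chen and Huang \cite{ch} showed that the adjoint of a backward delayed system is an advanced stochastic differential equation (ASDE). For Eq.(\ref{bsde}) it reads
\begin{equation}\label{asde}
\left\{\begin{aligned}
dp(t)=&\ -\Big\{a(t)p(t)+\int_{(0,\delta]}\Et[\phi(t+u,t)p(t+u)]\mu(du)\Big\}dt-p(t)\lambda(t)dW(t),\\
p(0)=&\ 1,
\end{aligned}\right.
\end{equation}
with $p=0$ after time $T$. Two features distinguish Eq.(\ref{asde}) from the adjoint of an ordinary BSDE. (i) It cannot be integrated forward, so it does not by itself give a formula for the optimal control. (ii) Its solution depends on $T$, so the optimal decision today depends on the date at which the system will be closed.

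For a pension fund with constant coefficients, Chen and Huang reduce Eq.(\ref{asde}) to an advanced ordinary differential equation (AODE). From a characteristic equation they obtain a formula in which $T$ does not appear. This formula turns out to be the limit as $T\to\infty$ (Remark \ref{rmk:ch}). It raises two questions. What replaces the AODE when the coefficients are random? Is there still an optimal policy that forgets the horizon? Random coefficients cannot be avoided in the maximum principle, since the adjoint of a nonlinear system involves derivatives evaluated along the optimal trajectory.

The general solvability results that we know do not answer these questions. Delong and Imkeller \cite{di} solve delayed BSDEs for a small horizon or Lipschitz constant and give counterexamples beyond that range. Explicit solutions for some deterministic kernels appear there and in Delong \cite{d}. The ASDE theorems of \cite{ch} and of Zheng and Zong \cite{zz} concern a fixed horizon and require a small advance or Lipschitz constant. Luo and Tangpi \cite{lt} allow an infinite horizon, with time weights that are integrable and small. Turnpike theorems for linear-quadratic systems without delay are proved in \cite{swy} and, in the backward case, in \cite{cl}.

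We answer both questions for bounded coefficients. The AODE is replaced by a two-player game on a random tree (Theorem \ref{thm:game}). The probability of a draw is exactly the influence that the remote future can retain, when the kernel may be multiplied by an independent fair bet (Theorem \ref{thm:draw}). The decisive number is
$$\Lambda=\esssup_{t,\omega}\int_{(0,\delta]}u\;\Et\Big[\phi(t+u,t)\frac{\Gamma(t+u)}{\Gamma(t)}\Big]\mu(du),$$
where $\Gamma$ is the adjoint process of the system without delay. It is the lag of the delayed cash flow, weighted by its price. Our main conclusion is the following dichotomy.
\begin{itemize}
\item If $\Lambda\le e$, then Eq.(\ref{asde}) on $[0,\infty)$ has exactly one positive solution, with no terminal or growth condition. The finite-horizon solutions converge to it, exponentially fast if $\Lambda<e$ (Theorem \ref{thm:e}).
\item For every $\Lambda_1>e$ there is a model with $\Lambda\le\Lambda_1$ in which uniqueness and convergence both fail (Theorem \ref{thm:sharp}).
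\end{itemize}
The failure is caused by randomness. For deterministic coefficients, uniqueness and convergence hold for every $\Lambda$ (Proposition \ref{prop:det}). We do not treat vector-valued systems or kernels that change sign. Three examples illustrate the results.\vspace{0.2cm}

{\it Example 1.1} (\emph{Moving average and fixed lag}) Let $a=0$ and let $\phi$ be constant. For a moving average, the game never has draws. For a fixed lag $\delta$, it has draws exactly when $\phi\delta>e$.\vspace{0.2cm}

{\it Example 1.2} (\emph{Pension fund with a random interest rate}) In the model of Federico \cite{f}, as treated in \cite{ch}, a fund distributes surplus at the rate $\alpha(y(t)-\kappa y(t-\delta))$. Take $\kappa=1$, so that $\alpha\delta$ is the distributed share of the average growth over the last period. Consider all bounded short rates for which the yield of maturity $\delta$ is nonnegative. The optimal consumption converges as $T\to\infty$ for all of them if and only if $\alpha\delta\le1$.\vspace{0.2cm}

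{\it Example 1.3} (\emph{Delay in the martingale integrand}) Let $a=0$, and replace $y_\delta(t)$ by $\langle\gamma(t),z(t-\delta)\rangle$. The adjoint equation on $[0,\infty)$ has a unique positive solution for every adapted $\gamma$ with $|\gamma|\le C_0$ if and only if $C_0^2\delta\le\pi/2$.\vspace{0.2cm}

The methods come from discrete probability and statistical mechanics. On a Poisson Galton--Watson tree, the game that we use has draws exactly when the mean offspring number exceeds $e$; see Holroyd and Martin \cite{hm}, the related threshold of Karp and Sipser \cite{ks}, and the multi-type version of Podder \cite{po}. Our fixed-point equation is close to the recursion of Michelen and Perkins \cite{mp1} for repulsive gases. The square-root substitution in Theorem \ref{thm:e} is borrowed from their work \cite{mp2}. The agreement of the uniqueness and computational thresholds is modelled on the theorems of Weitz \cite{w} and Sly \cite{s} for the hard-core model. What is new here is that the ASDE is such a recursion, and that a Brownian interest rate can realize its phase transition.

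Section 2 solves the finite-horizon equations for an arbitrary delay. Section 3 introduces the game and proves the criteria for forgetting the horizon. Sections 4 and 5 treat Examples 1.1 and 1.2, Section 6 treats the cost of computation, and Section 7 treats Example 1.3.

\section{Notations and Preliminaries}

Let $W$ be the canonical $d$-dimensional Brownian motion on the Wiener space $(\Omega,\F,\PP)$, with augmented filtration $\mathbb F=\{\F_t\}_{t\ge0}$. We write $L^2_{\mathbb F}(0,T)$ for the square-integrable progressive processes. We write $S^2_{\mathbb F}(0,T)$ for the continuous adapted processes whose supremum is square-integrable. Relations between processes hold $dt\otimes d\PP$-a.e. The essential supremum of $|\rho|$ over $[t,\infty)\times\Omega$ is denoted by $\|\rho\|_t$, and $\|\rho\|=\|\rho\|_0$. We set $\sgn0=1$. The delay $\delta>0$ is arbitrary, and we assume:

\textbf{(H2.1)} The processes $a$ and $\lambda$ are progressive and bounded on $[0,\infty)\times\Omega$.

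\textbf{(H2.2)} $\mu$ is a finite measure on $(0,\delta]$. The kernel $\phi$ is jointly measurable, bounded and nonnegative, and $\phi(t,s)$ depends only on the path of $W$ up to time $t$.

Define
$$d\Gamma(t)=-\Gamma(t)\{a(t)dt+\lambda(t)dW(t)\},\quad\Gamma(0)=1,\qquad
b(t,u)=\phi(t+u,t)\frac{\Gamma(t+u)}{\Gamma(t)}.$$
Fix $M>0$ with $\int\Et[b(t,u)]\mu(du)\le M$. By It\^o's formula, $p=\Gamma q$ solves Eq.(\ref{asde}) if and only if $q$ is absolutely continuous and
\begin{equation}\label{q}
q'(t)=-\int\Et[b(t,u)q(t+u)]\mu(du),\qquad q(0)=1.
\end{equation}
Let $\mathcal R$ be the set of bounded nonnegative progressive processes. For $\rho\in\mathcal R$ put
\begin{equation}\label{Phi}
(\Phi\rho)(t)=\int\Et\Big[b(t,u)\exp\Big(-\int_t^{t+u}\rho(s)ds\Big)\Big]\mu(du).
\end{equation}
For $q(t)=\exp(-\int_0^t\rho)$, Eq.(\ref{q}) becomes $\rho=\Phi\rho$. We call $\rho$ the \emph{rate} of $q$. The map $\Phi$ reverses order, takes values in $[0,M]$, and satisfies
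\begin{equation}\label{lip}
|\Phi\rho-\Phi\hat\rho|(t)\le M\int_t^{t+\delta}\|\rho-\hat\rho\|_s\,ds .
\end{equation}
Let $\Phi_T$ be the same map with $b(t,u)$ replaced by $b(t,u)\one_{\{t+u\le T\}}$.

\begin{lem}\label{lem:picard}
For $S>0$ and $v\in\mathcal R$ there is a unique $\rho\in\mathcal R$ with $\rho=\Phi\rho$ on $[0,S]$ and $\rho=v$ after $S$. Picard iteration converges to it uniformly from any starting point, and $\|\rho-v\|\le e^{MS}\|\Phi v-v\|$.
\end{lem}
\begin{proof}
On the processes that equal $v$ after $S$, the $n$-th iterate has Lipschitz constant at most $(MS)^n/n!$, by (\ref{lip}). The last claim follows from Gronwall's lemma and
$$\|\rho-v\|_t\le\|\Phi v-v\|+M\int_t^S\|\rho-v\|_sds.$$
\end{proof}

In particular $\Phi_T$ has a unique fixed point $\rho^T$, which vanishes after $T$. Put $q^T(t)=\exp(-\int_0^t\rho^T)$.

\begin{thm}\label{thm:finite}
Assume (H2.1) and (H2.2), and let $T>0$.

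(i) Eq.(\ref{asde}) on $[0,T]$, with $p=0$ after $T$, has the unique solution $p^T=\Gamma q^T$ in $S^2_{\mathbb F}(0,T)$.

(ii) For $\xi\in L^2(\F_T)$ and $c\in L^2_{\mathbb F}(0,T)$, Eq.(\ref{bsde}) has a unique solution $(y,z)\in S^2_{\mathbb F}(0,T)\times L^2_{\mathbb F}(0,T)$, and
\begin{equation}\label{dual}
y(0)=\E\Big[p^T(T)\xi+\int_0^Tp^T(t)c(t)dt\Big].
\end{equation}
\end{thm}
\begin{proof}
Write $p=p^T$ and $\rho=\rho^T$.

(i) Only uniqueness remains. Let $\hat p$ be a solution and set $h=\hat p/p$. By (\ref{q}), $h$ is absolutely continuous and
$$p(t)h'(t)=-\int\one_{\{t+u\le T\}}\Et\big[\phi(t+u,t)p(t+u)\{h(t+u)-h(t)\}\big]\mu(du).$$
We have $\E^{\F_s}[p(s')]\le Cp(s)$ for $s\le s'\le T$. Hence $k(t)=\E|p(t)h'(t)|$ is bounded and satisfies $k(t)\le C\int_t^Tk(s)ds$. Thus $k=0$ and $h=1$.

(ii) Given $y\in L^2_{\mathbb F}(0,T)$, let $(\hat y,\hat z)$ solve the linear BSDE without delay
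$$d\hat y=\{(a+\rho)\hat y+\langle\lambda,\hat z\rangle-(c+\rho y-y_\delta)\}dt+\hat z\,dW,\qquad\hat y(T)=\xi .$$
The solutions of Eq.(\ref{bsde}) correspond to the fixed points of $y\mapsto\hat y$. Since $dp=-p\{(a+\rho)dt+\lambda dW\}$, the usual formula for linear BSDEs \cite{epq} gives
$$p(t)\hat y(t)=\Et\Big[p(T)\xi+\int_t^Tp(s)\{c(s)+\rho(s)y(s)-y_\delta(s)\}ds\Big].$$
Insert
$$p(s)\rho(s)=\int\one_{\{s+u\le T\}}\E^{\F_s}[\phi(s+u,s)p(s+u)]\mu(du)$$
and apply Fubini's theorem. All terms containing $y(s)$ with $s>t$ cancel, and we are left with
$$\hat y(t)=X(t)-\int_0^t\Psi(t,s)y(s)ds,$$
where
\begin{align*}
X(t)&=\frac1{p(t)}\Et\Big[p(T)\xi+\int_t^Tp(s)c(s)ds\Big],\\
\Psi(t,s)&=\frac1{p(t)}\int\one_{\{t<s+u\le T\}}\Et[\phi(s+u,s)p(s+u)]\mu(du).
\end{align*}
The process $X$ is the image of $y=0$, so it is square-integrable. The kernel $\Psi$ is bounded. Therefore the Volterra equation $\hat y=y$ has a unique solution in $L^2_{\mathbb F}(0,T)$. Its continuous version satisfies $y(0)=X(0)$.
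\end{proof}

A \emph{positive solution on the half-line} is a strictly positive process that belongs to every $S^2_{\mathbb F}(0,T)$ and satisfies Eq.(\ref{asde}) for all $t\ge0$. Nothing is required at infinity.

\begin{prop}\label{prop:half}
The positive solutions on the half-line are the processes $\Gamma(t)\exp(-\int_0^t\rho)$ with $\rho\in\mathcal R$ and $\rho=\Phi\rho$. At least one exists. More precisely, every sequence $T_n\to\infty$ has a subsequence along which $q^{T_n}$ and $(q^{T_n})'$ converge weak-$*$ in $L^\infty(dt\otimes d\PP)$ to $q$ and $q'$, where $\Gamma q$ is such a solution.
\end{prop}
\begin{proof}
If $q>0$ solves (\ref{q}), then $\rho=-q'/q$ is nonnegative and equals the right side of (\ref{Phi}). Hence $\rho\le M$. The converse is immediate.

Since $-M\le(q^T)'\le0$, a subsequence of the derivatives converges weak-$*$ to a progressive process $q'$. Put $q(t)=1+\int_0^tq'$. For each $t$ we have $q^{T_n}(t)\to q(t)$ weak-$*$ in $L^\infty(\PP)$, so $e^{-Mt}\le q(t)\le1$. Let $\eta$ be bounded, progressive and compactly supported in time. For large $n$,
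$$\E\int\eta(t)(q^{T_n})'(t)dt=-\iint\E[\eta(t)b(t,u)q^{T_n}(t+u)]\mu(du)dt .$$
By dominated convergence this identity passes to the limit, which gives (\ref{q}).
\end{proof}

\section{Optimal control for backward delayed system via a branching game}

Assumptions (H2.1) and (H2.2) remain in force. Following \cite[Section 5]{ch}, we maximize
$$J(c)=\E\int_0^Te^{-\vartheta t}\frac{c(t)^{1-R}}{1-R}dt-Ky(0)$$
over nonnegative $c\in L^2_{\mathbb F}(0,T)$, where $K>0$, $0<R<1$ and $\vartheta\in\mathbb R$. By (\ref{dual}) the maximization can be done pointwise. The process $1/p^T$ has moments of all orders, so the unique optimal control is
\begin{equation}\label{copt}
c^T(t)=\big(Ke^{\vartheta t}p^T(t)\big)^{-1/R}.
\end{equation}
It remains to find $p^T$.

Let $\omega\otimes_s\omega'$ be the path that follows $\omega$ up to time $s$ and then continues with the increments of $\omega'$. A \emph{position} is a triple $(t_1,t_2,\omega)$ with $t_1\le t_2$. It represents the segment $[t_1,t_2]$ of the scenario $\omega$. Fix a Borel version of $b$. Let $\nu_{s,\omega}$ be the image of the measure
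$$b(s,u)(\omega\otimes_s\omega')\,\mu(du)\,\PP(d\omega')\qquad\text{under}\qquad(u,\omega')\mapsto(s,s+u,\omega\otimes_s\omega').$$
On the null set of $(s,\omega)$ where its mass exceeds $M$, set $\nu_{s,\omega}=0$. The \emph{options} of the position $(t_1,t_2,\omega)$ are the points of a Poisson process with intensity $\int_{t_1}^{t_2}\nu_{s,\omega}ds$. Each option independently receives its own options, and so on. This produces a locally finite random tree.

Two players see the whole tree. They take turns moving a token from its current position to one of the options. A player who cannot move loses. If neither player can force a win, the game is a \emph{draw}. In the \emph{game with horizon $T$}, options that end after time $T$ are deleted.

Put $\rho_0=0$ and $\rho_{n+1}=\Phi\rho_n$. Since $\Phi$ reverses order,
$$\rho_{2n}\uparrow\lo,\qquad\rho_{2n+1}\downarrow\hi,\qquad\lo\le\hi,\qquad\Phi\lo=\hi,\qquad\Phi\hi=\lo .$$

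\begin{thm}\label{thm:game} (Explicit solution)
For almost every $\omega$ the following statements hold for the games started at $(0,t,\omega)$.

(i) For $t\le T$, the game with horizon $T$ is almost surely finite, and
$$p^T(t,\omega)=\Gamma(t,\omega)\cdot\mathrm{Prob}\{\text{the second player wins}\}.$$

(ii) In the game without horizon, the probability of a draw is
$$D(t,\omega)=\exp\Big(-\int_0^t\lo(s,\omega)ds\Big)-\exp\Big(-\int_0^t\hi(s,\omega)ds\Big).$$
\end{thm}
\begin{proof}
Cut the tree at depth $n$. Let $Q_n(t_1,t_2,\omega)$ be the probability that the player who moves from $(t_1,t_2,\omega)$ loses the cut game. Then $Q_0=1$. A position is lost exactly when none of its options is lost for the player who moves next. By the marking theorem for Poisson processes,
$$Q_{n+1}(t_1,t_2,\omega)=\exp\Big(-\int_{t_1}^{t_2}\int Q_n\,d\nu_{s,\omega}\,ds\Big).$$
Integration over $\omega'$ is a version of $\E^{\F_s}$. Induction therefore gives $Q_n(t_1,t_2,\omega)=\exp(-\int_{t_1}^{t_2}\rho_n)$.

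For odd $n$, the second player wins the cut game exactly when he can force a win of the full game in fewer than $n$ moves. For even $n$, the same holds for the first player. By K\"onig's lemma, a winning strategy on a locally finite tree wins in a bounded number of moves. So the second player wins with probability $\lim Q_{2n+1}$ and the first with probability $1-\lim Q_{2n}$. This proves (ii).

With horizon $T$, the starting times increase along each branch and stay in $[0,T]$. The expected number of positions at depth $n$ is thus at most $(MT)^n/n!$, and the tree is finite. The computation above applies with $\Phi_T$ in place of $\Phi$, and $\Phi_T^n0\to\rho^T$ by Lemma \ref{lem:picard}. This proves (i).
\end{proof}

We next identify what a draw means for the ASDE. Call $\rho\in\mathcal R$ an \emph{$S$-rate} if $\rho=\Phi\rho$ on $[0,S]$. Its values after $S$ act as terminal data. Examples are the fixed points of $\Phi$, the processes $\rho^T$ with $T\ge S+\delta$, and their analogues when $\phi(t+u,t)$ is altered for $t>S$. Every $S$-rate satisfies $\rho_0\le\rho\le\rho_1$ on $[0,S]$. By induction,
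\begin{equation}\label{sand}
\rho\ \text{ lies between }\ \rho_n\ \text{ and }\ \rho_{n+1}\ \text{ on }[0,S-n\delta].
\end{equation}

A \emph{fair randomization} of the model is obtained as follows. Adjoin an independent scalar Brownian motion $\tilde W$, with filtration $\{\tilde\F_t\}$. Multiply $\phi(t+u,t)$ by a bounded, jointly measurable factor $m(t,u)\ge0$ that is $\tilde\F_{t+u}$-measurable and satisfies $\E[m(t,u)\,|\,\tilde\F_t]=1$. By independence, the new map $\tilde\Phi$ agrees with $\Phi$ on processes adapted to $W$. Hence $\Lambda$, the $\rho_n$ and all the $p^T$ are unchanged. Define
$$I(t,S)=\sup\E\Big|\exp\Big(-\int_0^t\rho\Big)-\exp\Big(-\int_0^t\hat\rho\Big)\Big|,$$
where the supremum runs over all fair randomizations and all pairs $\rho,\hat\rho$ of $S$-rates of the randomized model. This is the largest effect that data after time $S$ can have on $p(t)/\Gamma(t)$.

\begin{thm}\label{thm:draw} (Influence of the remote future)
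For every $t\ge0$,
$$\lim_{S\to\infty}I(t,S)=\E D(t).$$
If $\lo=\hi$, that is, if there are no draws, then Eq.(\ref{asde}) has exactly one positive solution $p$ on the half-line. In that case, almost surely and locally uniformly in $t$,
$$p^T(t)\to p(t),\qquad c^T(t)\to c^\infty(t):=(Ke^{\vartheta t}p(t))^{-1/R}\qquad(T\to\infty).$$
\end{thm}
\begin{proof}
By (\ref{sand}), $\limsup_{S}I(t,S)\le\E D(t)$. The assertions for $\lo=\hi$ follow from (\ref{sand}), Proposition \ref{prop:half} and (\ref{copt}). It remains to show that $I(t,S)\ge\E D(t)$ for each $S$.

We use $\tilde W$ to record whose turn it is. For $0<\ell<\delta$ let
\begin{align*}
\sigma(s)&=\sgn\big(1+\tilde W(s)-\tilde W((s-\ell)^+)\big),\\
A(s,u)&=\{\sigma(s')=-\sigma(s)\text{ for a.e. }s'\in[s+\ell,s+u]\},
\end{align*}
where the condition is empty for $u\le\ell$. After time $s+\ell$ the process $\sigma$ is independent of $\tilde\F_s$. Since Wiener measure has full support, $\sigma$ keeps either prescribed sign on $[s+\ell,s+\delta]$ with positive probability, independent of $s$. Hence
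$$m(s,u)=\one_{A(s,u)}\big/\PP(A(s,u)\,|\,\tilde\F_s)$$
is bounded and defines a fair randomization.

Put $v=\hi\,\one_{\{\sigma=1\}}+\lo\,\one_{\{\sigma=-1\}}$. On $\{\sigma(s)=1\}\cap A(s,u)$ we have $|\int_s^{s+u}(v-\lo)|\le M\ell$. Since $\tilde\Phi\lo=\hi$, this gives $|\tilde\Phi v-v|\le M^2\ell$ on $\{\sigma=1\}$. The same bound holds on $\{\sigma=-1\}$, because $\tilde\Phi\hi=\lo$. Lemma \ref{lem:picard} provides an $S$-rate $\rho$ with $\|\rho-v\|\le M^2\ell e^{MS}$.

As $\ell\to0$, we have $\PP(\sigma(s)=-1)\to0$ uniformly in $s$. Therefore $\E\int_0^t|\rho-\hi|\to0$. Exchanging $\lo$ and $\hi$ in $v$ gives an $S$-rate $\hat\rho$ of the same model with $\E\int_0^t|\hat\rho-\lo|\to0$. This proves the lower bound.
\end{proof}

\begin{thm}\label{thm:e} (The threshold $e$)
If $\Lambda\le e$, there are no draws. Thus the positive solution on the half-line is unique, and $p^T$ and $c^T$ converge. Moreover,
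\begin{equation}\label{geo}
\|\rho_{n+1}-\rho_n\|\le2M(\Lambda/e)^{n/2}.
\end{equation}
If $0<\Lambda<e$, there is $C=C(M,\delta,\Lambda)$ such that almost surely
$$\Big|\log\frac{p^T(t)}{p(t)}\Big|=R\,\Big|\log\frac{c^T(t)}{c^\infty(t)}\Big|\le C\Big(\frac\Lambda e\Big)^{(T-t)/(2\delta)},\qquad0\le t\le T.$$
\end{thm}
\begin{proof}
Let $\rho,\hat\rho\in\mathcal R$ and $\Delta=\|\sqrt\rho-\sqrt{\hat\rho}\|$. For fixed $t$ put $X_u=(\int_t^{t+u}\rho)^{1/2}$, and define $\hat X_u$ in the same way. The triangle inequality in $L^2(t,t+u)$ gives $|X_u-\hat X_u|\le\sqrt u\,\Delta$.

Let $g(x)=e^{-x^2/2}$. Then $\sqrt{(\Phi\rho)(t)}$ is the $L^2$ norm of $g(X_u)$ for the measure $\Et[b(t,u)\,\cdot\,]\mu(du)$. A second triangle inequality gives
\begin{equation}\label{mink}
\big|\sqrt{\Phi\rho}-\sqrt{\Phi\hat\rho}\big|^2(t)\le\int\Et\big[b(t,u)\,|g(X_u)-g(\hat X_u)|^2\big]\mu(du)\le\frac{\Lambda}{e}\Delta^2,
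\end{equation}
because $|g'|\le e^{-1/2}$. Hence $\Delta_n=\|\sqrt{\rho_{n+1}}-\sqrt{\rho_n}\|$ is nonincreasing, and $\Delta_n\le\sqrt M(\Lambda/e)^{n/2}$. This proves (\ref{geo}) and excludes draws for $\Lambda<e$.

For $\Lambda=e$, suppose that $\Delta_n\ge\varepsilon>0$ for all $n$. On $[0,\infty)$, $|g'|$ is bounded away from $e^{-1/2}$ outside any neighbourhood of $1$. So there is $\theta\in(0,1)$ such that
$$|g(x)-g(\hat x)|^2\le\theta h^2/e\qquad\text{whenever }x,\hat x\ge0,\ |x-\hat x|\le h,\ h\ge\varepsilon/\sqrt M.$$
Use this in (\ref{mink}) for $u\ge1/M$, with $h=\sqrt u\,\Delta_n$. The lags $u<1/M$ contribute at most $1$ to $\int u\,\Et[b(t,u)]\mu(du)$. We obtain
$$\Delta_{n+1}^2\le\Big(\theta+\frac{1-\theta}e\Big)\Delta_n^2 .$$
The factor is less than $1$, which is a contradiction. Thus $\Delta_n\to0$ and $\lo=\hi$.

Finally, let $0<\Lambda<e$ and let $\rho$ be the fixed point of $\Phi$. Both $\rho$ and $\rho^T$ are $(T-\delta)$-rates. By (\ref{sand}), (\ref{geo}) and the trivial bound $M$,
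$$|\rho^T(s)-\rho(s)|\le2M(\Lambda/e)^{(T-s)/(2\delta)-1},\qquad s\le T.$$
Integration over $[0,t]$ completes the proof.
\end{proof}

\section{Application I: Deterministic coefficients and moving averages}

We first show that deterministic coefficients cannot produce a transition. The argument is a Perron--Frobenius contraction in the spirit of Birkhoff \cite{b}. It is also needed in Section 5.

\begin{prop}\label{prop:det}
Suppose that $a$ and $\phi$ are deterministic. Then, for every value of $\Lambda$, the positive solution on the half-line is unique. Its rate $\rho$ is deterministic, and
$$|\rho^T(t)-\rho(t)|\le Me^{M\delta}(1-e^{-M\delta})^n\qquad\text{if }t+(n+1)\delta\le T.$$
\end{prop}
\begin{proof}
Here $\bar b(t,u)=\Et[b(t,u)]$ is deterministic, and so is $\rho^T$. Proposition \ref{prop:half} gives a deterministic positive solution $q$, with rate $\rho$, of the AODE
\begin{equation}\label{aode}
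q'(t)=-\int\bar b(t,u)q(t+u)\mu(du).
\end{equation}
Let $\hat q>0$ be a function on $[t_0,\infty)$ whose rate $\hat\rho=-\hat q'/\hat q$ lies in $[0,M]$. Suppose that it solves (\ref{aode}) on $[t_0,S]$. Put $h=\hat q/q$ and $k(t,u)=\bar b(t,u)q(t+u)/q(t)$, so that $\int k(t,u)\mu(du)=\rho(t)$. For $t_0\le t\le s\le S$,
$$h(t)=e^{-\int_t^s\rho}\,h(s)+\int_t^se^{-\int_t^{s'}\rho}\int k(s',u)h(s'+u)\mu(du)\,ds' .$$
This writes $h(t)$ as an average of later values of $h$. By iteration, the values of $h$ on $[t_0,s]$ lie between its minimum and maximum on $[s,s+\delta]$. For $t\ge s-\delta$ the average gives weight at least $e^{-M\delta}$ to $h(s)$. Therefore the quantity $\max h/\min h-1$ on $[s-\delta,s]$ is at most $1-e^{-M\delta}$ times the same quantity on $[s,s+\delta]$. On any interval of length $\delta$ it is at most $e^{M\delta}$. Since $\hat\rho(t)=\int k(t,u)\frac{h(t+u)}{h(t)}\mu(du)$, we get
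\begin{equation}\label{pf}
|\hat\rho(t)-\rho(t)|\le Me^{M\delta}(1-e^{-M\delta})^n\qquad\text{if }t_0\le t\le S-n\delta .
\end{equation}
The choice $\hat q=q^T$, $S=T-\delta$ gives the stated bound.

Now let $p$ be any positive solution on the half-line, and fix $t_0$. Almost surely, $\hat q(t)=e^{\int_0^ta}\,\E^{\F_{t_0}}[p(t)]$ is a positive solution of (\ref{aode}) on $[t_0,\infty)$. By (\ref{pf}) its rate is $\rho$. So the advanced term of Eq.(\ref{asde}) at time $t_0$ equals $\rho(t_0)p(t_0)$. Hence $p=\Gamma q$.
\end{proof}

\begin{prop}\label{prop:mean}
Suppose that the measure $\nu(du)=\Et[b(t,u)]\mu(du)$ is nonzero and independent of $(t,\omega)$. Put $F(x)=\int e^{-ux}\nu(du)$, and let $x_*>0$ solve $x_*=F(x_*)$. Then $\Gamma(t)e^{-x_*t}$ is a positive solution on the half-line. There are draws if and only if $F$ has an orbit of period two in $[0,\infty)$. In particular:

(i) if $\nu$ is a point mass $B$ at $\delta$, there are draws exactly when $B\delta>e$;

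(ii) if $\nu$ has a nonincreasing density on $(0,\delta]$, there are no draws.
\end{prop}
\begin{proof}
The map $\Phi$ acts on constants as $F$, so $\rho_n=F^n(0)$. If $\lo\ne\hi$, these two numbers form an orbit of period two. Conversely, by monotonicity every such orbit lies in $[\lo,\hi]$.

In case (i), Theorem \ref{thm:e} covers $B\delta\le e$. If $B\delta>e$, then $F'(x_*)=-\delta x_*<-1$. So $F(F(x))>x$ just to the right of $x_*$, and the bounded map $F\circ F$ has another fixed point.

In case (ii), extend the density $f$ by zero. Then $xF(x)=\int_0^\infty e^{-s}f(s/x)ds$ is strictly increasing. If $F(x)=\hat x$ and $F(\hat x)=x$, then $xF(x)=\hat xF(\hat x)$, so $x=\hat x$.
\end{proof}

\begin{rmk}\label{rmk:ch}
Take constants $a=r-\alpha$, $\phi=\alpha\kappa$ and a fixed lag. With $h=\alpha-r-x_*$, the equation $x_*=F(x_*)$ is the characteristic equation $h+\alpha\kappa e^{h\delta}=\alpha-r$ of \cite[Section 5]{ch}. The exponential formula given there does not satisfy the finite-horizon equation on $(T-\delta,T]$, where the advanced term vanishes. Proposition \ref{prop:det} identifies it, up to normalization, as the unique positive solution on the half-line and as the limit of $p^T$.
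\end{rmk}

\section{Application II: Pension fund with delayed surplus and random interest rate}

Let $d=1$, and fix constants $\alpha,\kappa,\delta>0$ and $\lambda\in\mathbb R$. The wealth of the fund satisfies
$$dy(t)=\{(r(t)-\alpha)y(t)+\alpha\kappa y(t-\delta)+\lambda z(t)-c(t)\}dt+z(t)dW(t).$$
This is the model of \cite[Section 5]{ch}, except that the short rate $r$ is a bounded progressive process. If $P(t,t+\delta)$ is the price of the zero-coupon bond, then
$$\Lambda=\alpha\kappa\delta e^{\alpha\delta}\esssup_{t,\omega}P(t,t+\delta).$$

\begin{thm}\label{thm:sharp} (Sharpness)
For every $\Lambda_1>e$ there is a bounded progressive short rate with $\Lambda\le\Lambda_1$ and with the following property. There are numbers $\tau>0$, $0<x_0<x_1$ and sequences $T_n^\pm\to\infty$ such that
\begin{equation}\label{osc}
\rho^{T_n^+}\ge x_1,\qquad\rho^{T_n^-}\le x_0\qquad\text{on }[\tau,2\tau]\times\Omega .
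\end{equation}
Consequently $c^T(2\tau)/c^T(\tau)$ has no limit in probability as $T\to\infty$. Moreover, Eq.(\ref{asde}) has infinitely many positive solutions on the half-line.
\end{thm}
\begin{proof}
By Girsanov's theorem, the construction for general $\lambda$ is the one for $\lambda=0$ with $W(t)+\lambda t$ in place of $W(t)$. So let $\lambda=0$ and write $b(t)=b(t,\delta)$. We first find a deterministic system with two colours and two stable phases. We then make the interest rate imitate it.

\emph{Step 1: the two-colour system.} Fix $B$ with $e<B\delta<\Lambda_1$. Let $F(x)=Be^{-\delta x}$, with fixed point $x_*$. Since $F'(x_*)<-1$, there is $x_1>x_*$ with $F(F(x))>x$ on $(x_*,x_1]$. Choose $x_0$ slightly above $F(x_1)$, and then $\eta\in(0,1)$, such that
\begin{equation}\label{trap}
F(x_1)<x_0<x_*<x_1<(1-\eta)F(x_0).
\end{equation}
Let $v^\pm$ vanish on $(0,\infty)$ and solve, for $t\le0$, the Volterra system
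$$v^+(t)=B\exp\Big(-\int_t^{t+\delta}v^-\Big),\qquad v^-(t)=(1-\eta)B\exp\Big(-\int_t^{t+\delta}v^+\Big).$$
For $\eta=0$ both components equal one function $w$. By Proposition \ref{prop:det}, $w(t)\to x_*$ as $t\to-\infty$. Picard iteration preserves the inequalities $v^+\ge w\ge v^-$, so $x:=\liminf_{t\to-\infty}v^+(t)\ge x_*$. The equations give
$$\limsup_{t\to-\infty}v^-(t)\le(1-\eta)F(x),\qquad x\ge F\big((1-\eta)F(x)\big)>F(F(x)).$$
Hence $x>x_1$ and $\limsup v^-<x_0$. So there are $L>\delta$ and $\varepsilon>0$ with
\begin{equation}\label{enter}
v^+\ge x_1+\varepsilon,\qquad v^-\le x_0-\varepsilon\qquad\text{on }[-L,-L+\delta].
\end{equation}
Let $B^+$ be the $4L$-periodic function that equals $B$ on $[-L,0]$, equals $(1-\eta)B$ on $[L,2L]$, and is linear in between. Put $B^-(t)=B^+(t+2L)$.

\emph{Step 2: a weight that reverses the colour.} Let $0<\ell<\min(1,\delta/4)$. Below, $C$ denotes constants independent of $\ell$. Set $\sigma(s)=1$ for $s<\ell$, and $\sigma(s)=\sgn(W(s)-W(s-\ell))$ for $s\ge\ell$. For $s\ge-\ell$ let
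$$A_s=\{\sigma(s')=-\sigma(s)\text{ for a.e. }s'\in[s+2\ell,s+\delta]\}\in\F_{s+\delta}.$$
By independence of increments, symmetry and full support, $\PP(A_s\,|\,\F_{s+\ell})$ is a constant $\pi_\ell>0$. For $t\ge0$ define
$$\beta(t)=\ell+\frac1{\ell\pi_\ell}\int_{t-\ell}^tB^{\sigma(s)}(s)\one_{A_s}\,ds .$$
Then $\beta(t)$ is $\F_{t+\delta}$-measurable, and
\begin{equation}\label{mean}
\Et[\beta(t)]=\ell+\frac1\ell\int_{t-\ell}^tB^{\sigma(s)}(s)ds\le B+\ell .
\end{equation}
The process $\psi=\log(\beta/\ell)$ is nonnegative, bounded and Lipschitz in $t$, uniformly in $\omega$.

\emph{Step 3: the interest rate.} We want the discount factor over $[t,t+\delta]$ to reproduce $\beta(t)$. To keep the rate bounded, we give this up on a small set of times. Let
$$Z=\bigcup_{k\in\mathbb Z}[k(\delta+\ell)-\ell,\,k(\delta+\ell)],\qquad\chi(t)=\min\{1,\,2\,\mathrm{dist}(t,Z)/\ell\}\quad(t\ge0).$$
For $t<0$ put $\chi(t)=0$ and $\psi(t)=\psi(0)$. The function $\chi$ is Lipschitz and equals $1$ on $[\ell/2,\ell]$. In each interval $[t,t+\delta]$ with $t\ge0$, it is less than $1$ on a set of length at most $2\ell$. Define
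$$H(t)=\sum_{k\ge1}\psi(t-k\delta)\prod_{j=1}^k\chi(t-j\delta).$$
Since $t-j\delta\equiv t+j\ell$ modulo $\delta+\ell$, one of the points $t-j\delta$ with $1\le j\le\delta/\ell+2$ lies in $Z$. The sum therefore has a bounded number of nonzero terms. So $H$ is nonnegative, adapted, bounded and uniformly Lipschitz. It satisfies
$$H(t+\delta)=\chi(t)\{H(t)+\psi(t)\}.$$
Using the left derivative of $H$, define the bounded progressive short rate
$$r(t)=\alpha+\delta^{-1}\log(\alpha\kappa/\ell)-H'(t).$$
Then
$$b(t)=\ell e^{H(t+\delta)-H(t)}\le\beta(t),\qquad\text{with equality when }\chi(t)=1.$$
By (\ref{mean}) we may take $M=B+1$, and $\Lambda\le(B+\ell)\delta\le\Lambda_1$ for small $\ell$.

\emph{Step 4: comparison.} Define the disjoint progressive sets
$$G^\pm=\{(t,\omega):\ \chi(t)=1\text{ and }\sigma(s)=\pm1\text{ for a.e. }s\in[t-\ell,t]\}.$$
Note that $G^+\supset[\ell/2,\ell]\times\Omega$. On $G^\pm$ we have $|\Et[b(t)]-B^\pm(t)|\le C\ell$, by (\ref{mean}). Suppose that $s\in[t-\ell,t]$, that $\sigma(s)=\pm1$ and that $A_s$ occurs. Then $(s',\omega)\in G^\mp$ for every $s'\in[t+3\ell,t+\delta-\ell]$ with $\chi(s')=1$. Hence, on $G^\pm$,
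$$\Et\Big[b(t)\int_t^{t+\delta}\big(1-\one_{G^\mp}(s')\big)ds'\Big]\le\ell\delta+6B\ell .$$
Let $\rho\in\mathcal R$ and a deterministic function $v$ take values in $[0,M]$. Since $e^{-x}$ is decreasing and $1$-Lipschitz on $[0,\infty)$, the following implications hold on $G^\pm$. Their hypotheses are needed only at times in $[t,t+\delta]$.
\begin{equation}\label{comp}
\begin{aligned}
\rho\le v\text{ on }G^\mp\quad&\Longrightarrow\quad(\Phi\rho)(t)\ge B^\pm(t)e^{-\int_t^{t+\delta}v}-C\ell,\\
\rho\ge v\text{ on }G^\mp\quad&\Longrightarrow\quad(\Phi\rho)(t)\le B^\pm(t)e^{-\int_t^{t+\delta}v}+C\ell .
\end{aligned}
\end{equation}

\emph{Step 5: the horizon selects the phase.} Let $S=4Ln$ with $n\ge1$, and let $T=T_n^+=S+\delta$. Then $\rho^T=\Phi\rho^T$ on $[0,S]$ and $\rho^T=0$ after $S$. On $[S-L,S]$ we have $(B^+,B^-)=(B,(1-\eta)B)$. Let $\Delta(t)$ be the essential supremum of $|\rho^T(s)-v^\pm(s-S)|$ over both signs and all $(s,\omega)\in G^\pm$ with $s\ge t$. By (\ref{comp}),
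$$\Delta(t)\le C\ell+B\int_t^S\Delta(s)ds,\qquad S-L\le t\le S.$$
So $\Delta(S-L)\le C\ell e^{BL}<\varepsilon$ for small $\ell$, uniformly in $n$. By (\ref{enter}), the inequalities
\begin{equation}\label{phase}
\rho\ge x_1\text{ on }G^+,\qquad\rho\le x_0\text{ on }G^-
\end{equation}
hold for $\rho=\rho^T$ on $[S-L,S-L+\delta]$.

Both functions $B^\pm$ take values in $[(1-\eta)B,B]$. By (\ref{trap}) and (\ref{comp}), for small $\ell$ the inequalities (\ref{phase}) are preserved by Picard iteration on $[0,S-L]$, with the later values held equal to $\rho^T$. Start this iteration from $x_1\one_{G^+}$. By Lemma \ref{lem:picard}, $\rho^T$ satisfies (\ref{phase}) on all of $[0,S-L]$.

For $T_n^-=4Ln+2L+\delta$ the same argument applies with the colours exchanged. This proves (\ref{osc}) with $\tau=\ell/2$. By (\ref{copt}), the ratio $c^T(2\tau)/c^T(\tau)$ along $T_n^+$ exceeds the ratio along $T_n^-$ by a factor of at least $e^{(x_1-x_0)\tau/R}$. The ratio is bounded below by a positive random variable independent of $T$, so it cannot converge.

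Finally apply Proposition \ref{prop:half} to the two sequences. On $[\tau,2\tau]$, the inequalities $q'\le-x_1q$ and $q'\ge-x_0q$ are linear and pass to the respective weak limits. The two limits are therefore different positive solutions. Their convex combinations are positive solutions as well.
\end{proof}

The short rate just constructed is path-dependent, and we do not claim that it is nonnegative. The bond prices of maturity $\delta$ are controlled through $\Lambda$, which gives the statement of Example 1.2.

\begin{cor}
Let $\kappa=1$. The optimal consumption $c^T$ converges locally uniformly, almost surely, for every bounded progressive short rate with $P(t,t+\delta)\le1$ if and only if $\alpha\delta\le1$.
\end{cor}
\begin{proof}
The condition $P(t,t+\delta)\le1$ means $\Lambda\le\alpha\delta e^{\alpha\delta}$. If $\alpha\delta\le1$, apply Theorem \ref{thm:e}. Otherwise apply Theorem \ref{thm:sharp} with $\Lambda_1=\alpha\delta e^{\alpha\delta}>e$.
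\end{proof}

\section{Application III: The cost of computing the initial reserve}

The threshold also affects the finite-horizon problem. Let $a=\lambda=0$ and let $\mu$ be the unit mass at $\delta$, so that $b(t)=\phi(t+\delta,t)$. For $A,B>0$, let $\mathcal C(A,B)$ be the class of Borel coefficients that satisfy (H2.2) and
$$0\le b\le A,\qquad\int b(t,\omega\otimes_t\omega')\PP(d\omega')\le B\quad\text{for all }(t,\omega).$$
By (\ref{dual}), $\E p^T(\tau)$ is the initial reserve needed per unit of consumption at time $\tau$. An algorithm may evaluate $b$ at points $(t,\omega)$ that it chooses adaptively and at random. Its \emph{cost} is the supremum over the class of the expected number of evaluations. Other operations, including the sampling of paths, are free. The algorithm has \emph{accuracy} $\varepsilon$ if, for every $b$ in the class, it returns $\E p^T(\tau)$ within $\varepsilon$ with probability at least $3/4$.

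\begin{thm}
(i) Let $B\delta<e$. For all $A,\tau>0$, $\varepsilon\in(0,1)$ and $T\ge\tau$, accuracy $\varepsilon$ can be achieved at cost at most
$$C\varepsilon^{-2-2/\log(e/(B\delta))},$$
where $C$ is independent of $T$, $d$ and $\varepsilon$.

(ii) Let $B\delta>e$. There are $A,\tau,\varepsilon,k>0$ such that, for all large $T$, every algorithm with accuracy $\varepsilon$ has cost at least $e^{kT}$.
\end{thm}
\begin{proof}
(i) Draw $\omega$ from $\PP$. Simulate the game with horizon $T$ from $(0,\tau,\omega)$ down to depth $n$, and record whether the second player wins the cut game. Apply (\ref{sand}) and (\ref{geo}) to $\Phi_T$. They show that the bias is at most $2B\tau(B\delta/e)^{n/2}$. Take the least $n$ that makes this at most $\varepsilon/2$.

To generate the options of a position, propose starting times at rate $A$. Draw a Brownian continuation for each one, and accept it with probability $b/A$. The expected number of positions at depth $j\ge1$ is at most $B\tau(B\delta)^{j-1}$. One sample thus costs at most $Ce^n$. By Chebyshev's inequality, the average of $\lceil4\varepsilon^{-2}\rceil$ samples has accuracy $\varepsilon$.

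(ii) Let $N\ge3$, $\ell=\delta/N$ and $\ell'=\ell(1-1/N)$. Put
$$G(s)=\log\big(1+\ell'Be^{-(N-1)s}\big).$$
In the variable $x=(N-1)s/\delta$, this map converges in $C^1$ to $Be^{-\delta x}$ as $N\to\infty$. So we can fix $N$ such that the fixed point $s_*$ of $G$ is repelling. Thus $|G'|\ge\theta>1$ on some interval $[s_*-h,s_*+h]$ with $0<h<s_*$.

From the increments of $W$ on $[j\ell+\ell',(j+1)\ell]$, construct independent variables $\zeta_j$ and $U_j$. Here $\zeta_j$ is uniform on $\{0,1,\infty\}$ and $U_j$ is uniform on $[0,1]$. Put $g_j=\sum_{i<j}\zeta_i$ for $j\ge0$, and $n=\lfloor T/\delta\rfloor-2$. Call the interval $[j\ell,j\ell+\ell')$ \emph{active} if $g_j\le n$ and $j\le Ng_j$. Given $B_0,\dots,B_n\in[0,B]$, set
$$b(t)=3^NB_{g_j}\one\{(\zeta_j,\dots,\zeta_{j+N-1})=(1,0,\dots,0,\infty)\}$$
on active intervals, and $b=0$ elsewhere. Then $b\in\mathcal C(3^NB,B)$, and every active time satisfies $t+\delta\le T$.

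On the event in the indicator, the next $N-1$ intervals carry the label $g_j+1$. They are active exactly when $g_j<n$. The interval after them is inactive. Define
$$s_{n+1}=0,\qquad K_g=B_ge^{-(N-1)s_{g+1}},\qquad s_g=\log(1+\ell'K_g).$$
Substitution in (\ref{Phi}) shows that
$$\rho^T(t)=\frac{K_{g_j}}{1+K_{g_j}(j\ell+\ell'-t)}$$
on active intervals, and $\rho^T=0$ elsewhere. In particular $p^T(\ell)=e^{-s_0}$.

Take $B_g=B$ for $g<n$, so that $s_g=G(s_{g+1})$. Take $B_n=(1-\eta)(e^{s_*}-1)/\ell'$, which is at most $B$. For $\eta=0$ we have $s_0=\dots=s_n=s_*$; call this coefficient $b^0$. For $\eta=1$ we have $s_n=0$. Let $\eta$ be the least value for which $\max_{g\le n}|s_g-s_*|=h$. Since $G$ expands, $|s_0-s_*|=h$ and
$$\eta(1-e^{-s_*})\le s_*-s_n\le h\theta^{-n}.$$

Choose $\lfloor1/\eta\rfloor$ disjoint half-open intervals $J\subset[0,1]$ of length $\eta$. Let $b^J$ be $b^0$ multiplied by $\one\{U_j\notin J\}$ on the intervals with $g_j=n$. This has the same effect on $\rho^T$ as the factor $1-\eta$ in $B_n$. Set $\tau=\ell$ and $3\varepsilon=e^{-s_*}(1-e^{-h})$. The correct answers for $b^0$ and $b^J$ then differ by at least $3\varepsilon$.

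Run an algorithm with accuracy $\varepsilon$ on $b^0$. For each $J$, with probability at least $1/2$ it must evaluate a point where $b^J\ne b^0$. Otherwise it could not be correct with probability $3/4$ on both inputs. The sets $\{b^J\ne b^0\}$ are disjoint. So the cost is at least $\lfloor1/\eta\rfloor/2$, which grows exponentially in $T$.
\end{proof}

\section{Application IV: Linear system with delay in the martingale integrand}

Consider the system
$$dy(t)=\{\langle\lambda(t),z(t)\rangle+\langle\gamma(t),z(t-\delta)\rangle-c(t)\}dt+z(t)dW(t),$$
where $\lambda$ and $\gamma$ are bounded and progressive. As in \cite[Section 6]{ch}, the advance now appears in the diffusion coefficient of the adjoint equation:
\begin{equation}\label{zasde}
dp(t)=-\{\lambda(t)p(t)+\Et[\gamma(t+\delta)p(t+\delta)]\}dW(t),\qquad p(0)=1 .
\end{equation}
Positive solutions on the half-line are defined as in Section 2. The proof below uses a Gaussian comparison of the type in Hajek \cite{h}.

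\begin{thm}
If $|\gamma|\le C_0$ and $C_0^2\delta\le\pi/2$, then Eq.(\ref{zasde}) has exactly one positive solution on the half-line. If $C_0^2\delta>\pi/2$, there is a coefficient with $|\gamma|\le C_0$ for which, with $\lambda=0$, it has infinitely many.
\end{thm}
\begin{proof}
For progressive $\theta$ with $|\theta|\le C_0$, let $p^\theta$ be the stochastic exponential of $-\int(\lambda+\theta)dW$. Set
$$(\Theta\theta)(t)=\Et[\gamma(t+\delta)p^\theta(t+\delta)]/p^\theta(t),$$
so that $|\Theta\theta|\le C_0$. A positive solution of Eq.(\ref{zasde}) is a martingale, so its advanced term is bounded by $C_0p(t)$. Hence the positive solutions are exactly the $p^\theta$ with $\theta=\Theta\theta$.

Let $\|\theta-\hat\theta\|=x$. Work on $[t,t+\delta]$ under the measure with density $p^\theta$, conditionally on $\F_t$. The process $p^{\hat\theta}/p^\theta$, normalized to $1$ at time $t$, is the stochastic exponential of a continuous martingale with bracket at most $x^2\delta$. By the Dambis--Dubins--Schwarz theorem, this martingale is a time-changed Brownian motion $\beta$. Apply optional sampling to the submartingale $|e^{\beta(s)-s/2}-1|$. With $\mathcal N$ the standard normal distribution function, we obtain
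$$\|\Theta\theta-\Theta\hat\theta\|\le C_0\,\E\big|e^{\beta(x^2\delta)-x^2\delta/2}-1\big|=2C_0\{2\mathcal N(x\sqrt\delta/2)-1\}=:f(x).$$
Suppose that $0<C_0^2\delta\le\pi/2$. The function $f$ is continuous and increasing, and $f(x)<C_0\sqrt{2\delta/\pi}\,x\le x$ for $x>0$. The images of $\{|\theta|\le C_0\}$ under $\Theta^n$ are nested, and their diameters are at most $f^n(2C_0)\to0$. So $\Theta$ has exactly one fixed point.

For the converse take $d=1$, $\lambda=0$ and
$$\gamma(t+\delta)=-C_0\sgn(W(t+\delta)-W(t)).$$
For constant $\theta$, Girsanov's theorem gives $\Theta\theta=C_0\{2\mathcal N(\theta\sqrt\delta)-1\}$. This is a bounded odd function of $\theta$, with slope $C_0\sqrt{2\delta/\pi}>1$ at zero. It therefore has a nonzero fixed point besides $0$. The convex combinations of the corresponding processes $p^\theta$ are positive solutions.
\end{proof}

\begin{thebibliography}{99}

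\bibitem{b} G. Birkhoff (1957). Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, \textbf{85}, 219-227.

\bibitem{ch} L. Chen and J. Huang (2011). A stochastic maximum principle for backward delayed system via advanced stochastic differential equation (ASDE). arXiv:1112.0703.

\bibitem{cl} Y. Chen and P. Luo (2023). Turnpike properties for stochastic backward linear-quadratic optimal problems. arXiv:2309.03456.

\bibitem{d} {\L}. Delong (2010). BSDEs with time-delayed generators of a moving average type with applications to non-monotone preferences. arXiv:1008.3722.

\bibitem{di} {\L}. Delong and P. Imkeller (2010). Backward stochastic differential equations with time delayed generators -- results and counterexamples. \emph{Annals of Applied Probability}, \textbf{20}, 1512-1536.

\bibitem{epq} N. El Karoui, S. Peng and M. C. Quenez (1997). Backward stochastic differential equations in finance. \emph{Mathematical Finance}, \textbf{7}, 1-71.

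\bibitem{f} S. Federico (2011). A stochastic control problem with delay arising in a pension fund model. \emph{Finance and Stochastics}, \textbf{15}, 421-459.

\bibitem{h} B. Hajek (1985). Mean stochastic comparison of diffusions. \emph{Z. Wahrsch. Verw. Gebiete}, \textbf{68}, 315-329.

\bibitem{hm} A. E. Holroyd and J. B. Martin (2019). Galton-Watson games. arXiv:1904.04150.

\bibitem{ks} R. M. Karp and M. Sipser (1981). Maximum matchings in sparse random graphs. \emph{Proc. 22nd IEEE Symposium on Foundations of Computer Science}, 364-375.

\bibitem{lt} P. Luo and L. Tangpi (2015). BSDEs on finite and infinite horizon with time-delayed generators. arXiv:1509.01991.

\bibitem{mp1} M. Michelen and W. Perkins (2020). Analyticity for classical gasses via recursion. arXiv:2008.00972.

\bibitem{mp2} M. Michelen and W. Perkins (2021). Potential-weighted connective constants and uniqueness of Gibbs measures. arXiv preprint.

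\bibitem{po} M. Podder (2021). Combinatorial games on multi-type Galton-Watson trees. arXiv:2103.08474.

\bibitem{s} A. Sly (2010). Computational transition at the uniqueness threshold. \emph{Proc. 51st IEEE Symposium on Foundations of Computer Science}, 287-296.

\bibitem{swy} J. Sun, H. Wang and J. Yong (2022). Turnpike properties for stochastic linear-quadratic optimal control problems. arXiv:2202.12699.

\bibitem{w} D. Weitz (2006). Counting independent sets up to the tree threshold. \emph{Proc. 38th ACM Symposium on Theory of Computing}, 140-149.

\bibitem{zz} S. Zheng and G. Zong (2017). BSDEs and SDEs with time-advanced and -delayed coefficients. arXiv:1701.05106.

\end{thebibliography}
\end{document}
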